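# Joint Network Topology Inference with Any Number of Hidden Nodes: An Exact Boundary Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that learn networks from partially observed stationary signals absorb the hidden nodes into a column-sparse matrix and assume that these nodes are few. We ask what this column sparsity determines when their number is unrestricted. Call an observed node *interior* if it has no hidden neighbor. We first show that the column-sparse model is exact: under a controllability condition, each of its solutions is realized by an actual hidden network. We then characterize when $K$ covariances on $O$ observed nodes determine all edges at the $n\ge5$ interior nodes. For every observed graph, and for generic hidden weights and filters, this happens if and only if the graph is controllable from its other observed nodes and $(K+1)(n-1)\ge 2O$. Recovery takes one linear system and no sparsity prior. The only requirement on the number of hidden nodes is a small *lower* bound. We also treat unknown interiors, networks that differ, and finite samples.

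## I. Introduction

Measurements on a network usually cover only part of it. A sensor deployment sees one region of a spatial field, and a neural recording sees one patch of a circuit. The unmeasured part can be much larger than the measured one, even when few measured nodes touch it.

Graph stationarity is a flexible model for learning edges from such measurements, since it only requires the covariance to be some polynomial of the graph [1]. Navarro, Rey, Buciulea, Marques, and Segarra [2] used it to infer several related networks with hidden nodes. In their formulation, the hidden nodes enter through auxiliary matrices whose nonzero columns mark the observed nodes with a hidden neighbor. We call these nodes the *boundary*. Their estimator penalizes the number of such columns through a group Lasso, under the assumption that the number $H$ of hidden nodes is much smaller than $O$.

The column support, however, depends on the boundary and not on $H$. This suggests a question. *Is column sparsity the only trace that hidden nodes leave, and when does this trace alone determine the edges?* We answer both parts. The answer is governed by the fraction of observed nodes that are interior: about two thirds are needed for two covariances, one half for three, and $2/(K+1)$ in general.

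**Related work and contributions.** The closest work is [2], which builds on the single-graph model of [3] and the fully observed joint model of [4]. Its error bounds contain a term due to the auxiliary matrices that is not shown to vanish with more samples. Later recovery bounds for smooth signals also assume $H\ll O$ [5]. Other guarantees with latent nodes fix the relation between graph and data, as in Gaussian graphical models [6], diffusion dynamics [7], and linear stochastic differential equations [8]. Here the filters are unknown.

Our question also touches the theory of commuting extensions. Degani, Schiff, and Tannor [9, Thm. 4] found symmetric pairs with a rank-two commutator that no single added node can explain. Thus the *low-rank* model of hidden nodes is inexact. Koiran [10] proved generic uniqueness of minimal commuting extensions of three or more given matrices, in a range corresponding to $H\le O/3$. In our problem the graph is not given, and neither the true extension nor its competitors have bounded size. To our knowledge, no exact identifiability criterion was available in this setting.

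Our contributions are as follows.

- We prove that the column-sparse model is exact (Theorem 1).
- We give a necessary and sufficient identifiability condition for every observed graph (Theorem 2), and extend it to sparse hidden networks (Corollary 1).
- We show that the boundary itself is identifiable and that the networks may differ (Theorem 3).
- We give a consistent spectral estimator (Corollary 2).

Section II collects background, Section III states the problem, and Section IV gives the method. Section V presents the results, Section VI works out examples, and Section VII concludes. Proofs are in the appendices.

## II. Fundamentals

**Notation.** For index sets $\mathcal A$ and $\mathcal J$, we write $X_{\mathcal{AJ}}$, $X_{\mathcal A\cdot}$, and $X_{\cdot\mathcal J}$ for submatrices of $X$. We set $[X,Y]=XY-YX$ and $x\wedge y=xy^\top-yx^\top$. The identity matrix is $\mathrm{Id}$. "Almost every" refers to Lebesgue measure.

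**Graph stationarity.** A graph shift operator (GSO) on $N$ nodes is a real symmetric matrix $S$ whose nonzero off-diagonal entries are the edges. Signed weights and diagonal entries are allowed. A signal is stationary on $S$ if it is white noise passed through a filter $h(S)$, where $h$ is a polynomial of degree less than $N$. Its covariance $h(S)^2$ commutes with $S$.

**Standard facts.** We use three.

- **(F1)** The kernel dimension of a matrix is upper semicontinuous. If the entries are polynomial or rational in some parameters, it attains its minimum almost everywhere.
- **(F2)** (Cartan's lemma.) If the $v_r$ are linearly independent and $\sum_r v_r\wedge z_r=0$, then $z_r=\sum_s\sigma_{rs}v_s$ with $\sigma_{rs}=\sigma_{sr}$.
- **(F3)** Every polynomial in $S$ equals $h(S)^2-\tau\,\mathrm{Id}$ for some filter $h$ and scalar $\tau$. Commutators ignore $\tau$, so any polynomial in $S$ may serve as a covariance in a commutator equation.

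## III. Inference with an unrestricted hidden network

Split the nodes into $O$ observed nodes $\mathcal O$ and $H$ hidden nodes $\mathcal H$, and write $X_{\mathcal O}=X_{\mathcal{OO}}$. Split $\mathcal O$ into a nonempty boundary $\mathcal B$ and an interior $\mathcal I$. Throughout, $n=|\mathcal I|\ge5$.

An *extension* of a symmetric $O\times O$ matrix $T$ is a symmetric matrix $\tilde T$ of any size with $\tilde T_{\mathcal O}=T$ in which no added node is adjacent to $\mathcal I$. We call $T$ *controllable* if none of its eigenvectors vanishes on all of $\mathcal B$. This is the usual eigenvector test for controllability from $\mathcal B$. It is an open condition and does not depend on $T_{\mathcal{BB}}$.

**Problem 1.** *Given $C^{(1)}_{\mathcal O},\dots,C^{(K)}_{\mathcal O}$, recover as much of $S_{\mathcal O}$ as possible under the following assumptions:*

*(AS1) the network $S$ is an extension of $S_{\mathcal O}$ with an unknown number of hidden nodes;*

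*(AS2) $C^{(k)}=h_k(S^{(k)})^2$ for unknown filters $h_k$; and*

*(AS3) $S^{(1)}=\dots=S^{(K)}=S$.*

Assumption (AS1) replaces $H\ll O$. Assumption (AS3) is the strongest form of graph similarity. We begin with it and with a known boundary, and Section V-C relaxes each of these.

We say that $T$ *explains* the data if there are an extension $\tilde T$ and filters $f_k$ with $[f_k(\tilde T)^2]_{\mathcal O}=C^{(k)}_{\mathcal O}$ for all $k$. Since $aS_{\mathcal O}+b\,\mathrm{Id}$ explains the data whenever $a\neq0$, scale and shift cannot be recovered. Let

$$\mathcal T=\operatorname{span}\{(S_{\mathcal O})_{\cdot\mathcal I},\ \mathrm{Id}_{\cdot\mathcal I}\}.$$

The interior is *identifiable* if $T_{\cdot\mathcal I}\in\mathcal T$ for every $T$ that explains the data. In that case every edge with an endpoint in $\mathcal I$ is determined, with its weight, up to one common factor.

## IV. Joint graph learning as a linear system

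The constraint of [2] on a candidate $T$ is

$$[C^{(k)}_{\mathcal O},T]=(P^{(k)})^\top-P^{(k)},\qquad k=1,\dots,K. \tag{1}$$

For the true network it holds with $P^{(k)}=C^{(k)}_{\mathcal{OH}}S_{\mathcal{HO}}$, whose columns in $\mathcal I$ vanish. Taking the $\mathcal I\times\mathcal I$ block eliminates the auxiliary matrices:

$$[C^{(k)}_{\mathcal O},T]_{\mathcal{II}}=0,\qquad k=1,\dots,K. \tag{2}$$

These equations involve only $Z=T_{\cdot\mathcal I}$. With $C^{(0)}=\mathrm{Id}$ encoding the symmetry of $T$, define for any $\mathcal J\subseteq\mathcal O$

$$\mathcal N_{\mathcal J}=\{Z\in\mathbb R^{O\times|\mathcal J|}:\ (C^{(k)}_{\mathcal O}Z)_{\mathcal J\cdot}\text{ is symmetric for }k=0,\dots,K\}. \tag{3}$$

Then $\mathcal T\subseteq\mathcal N_{\mathcal I}$, and the method is to compute $\mathcal N_{\mathcal I}$.

For noisy data, let $\mathcal Z$ be the space of $Z\in\mathbb R^{O\times n}$ with $Z_{\mathcal I\cdot}$ symmetric and traceless. Define on $\mathcal Z$ the linear map

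$$\Phi(Z)=\Big((C^{(k)}_{\mathcal O}Z)_{\mathcal I\cdot}-(C^{(k)}_{\mathcal O}Z)_{\mathcal I\cdot}^\top\Big)_{k=1}^K,$$

and define $\hat\Phi$ likewise from sample covariances. The estimator

$$\hat Z\in\arg\min\{\|\hat\Phi(Z)\|_F:\ Z\in\mathcal Z,\ \|Z\|_F=1\} \tag{4}$$

is a smallest singular vector. It has no tuning parameter, and its cost does not depend on $H$.

## V. Theoretical results

### A. Exactness of the column-sparse model

Equation (1) keeps only one block of the commutation relation and forgets that $P^{(k)}$ is a product. Nevertheless, nothing is lost.

**Theorem 1.** *Let $C^{(1)}_{\mathcal O},\dots,C^{(K)}_{\mathcal O}$ be any positive definite matrices, and let $T$ be symmetric and controllable. The following are equivalent:*

*(a) $T$ explains these matrices;*

*(b) equation (1) holds for some matrices $P^{(k)}$ whose columns in $\mathcal I$ vanish;*

*(c) equation (2) holds.*

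*When they hold, one hidden network with $KO$ nodes serves all $K$ covariances.*

The proof is in Appendix A. It decomposes each covariance into vectors that satisfy the eigenvalue equation on $\mathcal I$, and completes them to eigenvectors of a larger network.

Since (2) does not involve $T_{\mathcal{BB}}$, a controllable $S_{\mathcal O}$ still explains the data after *any* symmetric change of that block. Edges between two boundary nodes can therefore be learned only through further priors. This is why we target the edges at $\mathcal I$.

### B. The identifiability threshold

Fix any symmetric $S_{\mathcal O}$. It may be sparse or dense, weighted or unweighted. Let $\nu$ be its largest eigenvalue multiplicity, and set

$$H_0=\left\lceil\frac{O-2}{n-1}\right\rceil .$$

A statement holds *generically* if it holds for almost every choice of $S_{\mathcal{BH}}$, $S_{\mathcal{HH}}$, and the filter coefficients.

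**Theorem 2.** *Let $H\ge H_0+\nu-1$. Generically, the interior is identifiable if and only if*

*1) $S_{\mathcal O}$ is controllable; and*

*2) $(K+1)(n-1)\ge2O$.*

*In that case $\mathcal N_{\mathcal I}=\mathcal T$. If instead $\nu=1$ and $1\le H<H_0$, then generically the interior is not identifiable, whatever the value of $K$.*

The proof is in Appendix B. Necessity follows from counting equations, because Theorem 1 turns extra solutions into competing networks. Sufficiency has two parts. First, commutation on $\mathcal I\times\mathcal I$ forces the candidate to agree with a function $g(S)$ of the whole network. Second, each hidden node can be made to force $g$ to be affine on $n+1$ eigenvalues.

Under condition 2), $H_0\le\lceil(K+1)/2\rceil$. For $K\le 3$ and simple spectrum, the theorem thus covers every $H\ge2$. The lower bound on $H$ has a simple reason. With all nodes observed, stationarity cannot distinguish $S$ from $g(S)$, and sparsity is normally used to choose $g$ [1]. With enough hidden nodes, every nonaffine $g$ creates forbidden edges between $\mathcal I$ and $\mathcal H$.

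A generic hidden network is dense, but the threshold is the same for large sparse ones.

**Corollary 1.** *Let $S_{\mathcal O}$ be controllable, with nonnegative off-diagonal entries and a connected graph. Prescribe the edges at the hidden nodes, none of them meeting $\mathcal I$. Suppose they contain vertex-disjoint paths, one from each boundary node, each continuing through $O+H_0$ hidden nodes. Then, for almost all weights on the prescribed edges, hidden diagonal entries, and filters, the interior is identifiable if and only if $(K+1)(n-1)\ge2O$. In that case $\mathcal N_{\mathcal I}=\mathcal T$.*

The proof is in Appendix C.

### C. Unknown boundaries and differing networks

**Theorem 3.** *Let $S_{\mathcal O}$ be controllable.*

*(a) Suppose that every node of $\mathcal I$ has a neighbor in $\mathcal I$, that $H\ge H_0+\nu$, and that $(K+1)(n-1)\ge2O+3$. Generically, the following holds. Let a symmetric $T$ satisfy (1), with the nonzero columns of all $P^{(k)}$ contained in a set $\mathcal B'$ of size at most $|\mathcal B|$. If $T$ has an edge with an endpoint outside $\mathcal B'$, then $\mathcal B'=\mathcal B$ and $T_{\cdot\mathcal I}\in\mathcal T$.*

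*(b) Let $\mathcal E\subset\mathcal O$ have size $e\le n/3$, and suppose that $H\ge H_0+\nu-1$ and $(K+1)(n-e-1)>2O$. Replace (AS3) by $S^{(k)}=S+\Delta^{(k)}$, where each $\Delta^{(k)}$ is symmetric with a prescribed support in $\mathcal E\times\mathcal E$. Generically, and for almost all weights of the $\Delta^{(k)}$, the following holds. If symmetric matrices $T^{(k)}$ agree outside $\mathcal E\times\mathcal E$ and satisfy $[C^{(k)}_{\mathcal O},T^{(k)}]_{\mathcal{II}}=0$, then there are scalars $a,b$ with*

$$T^{(k)}_{\cdot\mathcal I}=(aS^{(k)}_{\mathcal O}+b\,\mathrm{Id})_{\cdot\mathcal I}\quad\text{for all }k.$$

The proof is in Appendix D. Part (a) says that minimizing the shared column support over nontrivial solutions returns the true boundary. This is the combinatorial objective behind the group Lasso in [2], and not knowing $\mathcal B$ raises the threshold by at most 3. In part (b), the set $\mathcal E$ need only contain the endpoints of the changed edges.

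### D. Recovery from samples

**Corollary 2.** *Suppose that $S_{\mathcal O}$ is controllable and $\mathcal N_{\mathcal I}=\mathcal T$. Let $Z^*$ be a unit-norm element of $\mathcal T\cap\mathcal Z$, and let $\sigma>0$ be the smallest nonzero singular value of $\Phi$. Take $R\ge O+s$ independent Gaussian samples for each $k$, where $s>0$. With probability at least $1-2Ke^{-s}$,*

$$\min_\pm\|\hat Z\pm Z^*\|_F\le\frac{c\,\max_k\|C^{(k)}_{\mathcal O}\|_2}{\sigma}\sqrt{\frac{K(O+s)}{R}},$$

*where $c$ is an absolute constant.*

The proof is in Appendix E. For an adjacency matrix, $Z^*$ is proportional to $(S_{\mathcal O})_{\cdot\mathcal I}$. The hidden nodes affect the constant in this bound but leave no error floor.

## VI. Examples

These examples are consequences of the theorems. We report no simulations.

**A window in a lattice.** Observe a $q\times q$ window, $q\ge5$, deep inside a large square lattice. Give the window any positive weights, such as unit weights, and let the remaining parameters be generic. The boundary is the perimeter, so $n=(q-2)^2$. An eigenvector of $S_{\mathcal O}$ that vanishes on the first row vanishes row by row, so the window is controllable. Straight outward rays supply the paths in Corollary 1.

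Two covariances therefore identify the interior exactly when $q\ge12$, and three do so exactly when $q\ge8$. For $q=12$, two covariances determine 220 of the 264 edges, however large the lattice is. The other 44 lie on the perimeter and are undetermined by Theorem 1.

**A small network.** Let $K=3$, $O=18$, and $n=10$, with $S_{\mathcal O}$ controllable and of simple spectrum. Condition 2) holds with equality and $H_0=2$. Generically, the interior is identifiable for every $H\ge2$, but not for $H=1$.

## VII. Conclusion

When the number of hidden nodes is unrestricted, column sparsity captures all the constraints that stationarity places on a controllable observed graph. It says nothing about edges within the boundary, and it generically determines all other observed edges exactly when $(K+1)(n-1)\ge2O$.

The results have three limits. The filters are generic of full order, so a bound on their order could change the threshold. We give no quantitative lower bound on $\sigma$. Finally, Theorem 3(a) proves uniqueness of the boundary but gives no efficient search for it.

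## Appendix A: Proof of Theorem 1

Section IV shows that (a) implies (b) and (b) implies (c), without using controllability. Assume (c). The first step below is the classical self-adjoint extension argument from the moment problem [11].

**Decomposition.** Let $C\succ0$, and let $F$ be symmetric with $F_{\mathcal I\cdot}=(TC)_{\mathcal I\cdot}$. Write $C=WW^\top$ and $F=W\Lambda W^\top$, with $W$ invertible and $\Lambda$ diagonal. Cancelling $W^\top$ gives

$$W_{\mathcal I\cdot}\Lambda=T_{\mathcal I\cdot}W. \tag{5}$$

If $[C,T]_{\mathcal{II}}=0$, then $(TC)_{\mathcal{II}}$ is symmetric. Hence such an $F$ exists, and $F_{\mathcal{BB}}$ is free.

This freedom lets $\Lambda$ avoid any finite set. Let $E$ be the coordinate projector onto $\mathcal B$, and let $\xi$ be real. If $(F+\mathrm iE-\xi C)x=0$, the imaginary part of the associated Hermitian form gives $x_{\mathcal B}=0$. Then $Fx=CTx$, so $Tx=\xi x$, and controllability gives $x=0$. Thus $\det(F+sE-\xi C)$ is a nonzero polynomial in $s$. Replacing $F$ by $F+sE$ avoids $\xi$ for all but finitely many real $s$.

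**Completion.** Choose $\tau>0$ with $C^{(k)}_{\mathcal O}-\tau\,\mathrm{Id}\succ0$ for all $k$. Decompose these matrices as $W_kW_k^\top$, with $(W_k,\Lambda_k)$ satisfying (5) and with the spectra of $T,\Lambda_1,\dots,\Lambda_K$ pairwise disjoint. For small $\delta>0$, set

$$C_0=\mathrm{Id}-\delta\sum_kW_kW_k^\top\succ0,\qquad F_0=T-\delta\sum_kW_k\Lambda_kW_k^\top .$$

By (5), $(F_0)_{\mathcal I\cdot}=(TC_0)_{\mathcal I\cdot}$, so this pair yields $(W_0,\Lambda_0)$ satisfying (5). As $\delta\to0$, the spectrum of $\Lambda_0$ tends to that of $T$. For small $\delta$ it therefore avoids the other $\Lambda_k$.

Let $U=[W_0,\sqrt\delta W_1,\dots,\sqrt\delta W_K]$ and $\Lambda=\operatorname{diag}(\Lambda_0,\dots,\Lambda_K)$. Then $UU^\top=\mathrm{Id}$ and $U\Lambda U^\top=T$. Append $KO$ rows to $U$ to obtain an orthogonal matrix $\tilde U$, and put $\tilde T=\tilde U\Lambda\tilde U^\top$. By (5),

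$$\tilde T_{\mathcal I\cdot}=T_{\mathcal I\cdot}U\tilde U^\top=[\,T_{\mathcal I\cdot},\ 0\,],$$

so $\tilde T$ is an extension of $T$. Choose $f_k$ with $f_k^2=\tau+1/\delta$ on the spectrum of $\Lambda_k$ and $f_k^2=\tau$ on the other eigenvalues. Then $[f_k(\tilde T)^2]_{\mathcal O}=\tau\,\mathrm{Id}+W_kW_k^\top=C^{(k)}_{\mathcal O}$. ∎

## Appendix B: Proof of Theorem 2

Put $L=K+1$. In Lemmas 1–3, $S_{\mathcal O}$ is controllable with simple spectrum.

Write an extension as $S=\sum_r\lambda_ru_ru_r^\top$, with $U=[u_1,\dots,u_N]$ orthogonal. Call $S$ *regular* if its spectrum is simple and every square submatrix of $U$ is nonsingular. For $\mathcal J\subseteq\mathcal O$, let

$$\mathcal G_{\mathcal J}(S)=\{g:\ \deg g<N,\ g(S)_{\mathcal{HJ}}=0\}.$$

When the spectrum is simple, we identify $g$ with its values $g_r=g(\lambda_r)$. Constants belong to every $\mathcal G_{\mathcal J}$, and affine functions belong to $\mathcal G_{\mathcal I}$.

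**Lemma 1.** *For $H\ge1$, almost every extension is regular.*

The idea of deducing nonvanishing minors from a large Galois group is Emmrich's [12]. We use its monodromy form.

**Proof.** Let $\Omega$ be the set of complex symmetric extensions with distinct eigenvalues. It is the complement of a hypersurface in an affine space, so it is connected. We claim that its covering $\tilde\Omega$ by orderings of the eigenvalues is also connected.

Start from $S_{\mathcal O}\oplus\operatorname{diag}(\beta_1,\dots,\beta_H)\in\Omega$. Take a hidden node $j$, an eigenvalue $\lambda$ of $S_{\mathcal O}$ with unit eigenvector $\phi$, and $b\in\mathcal B$ with $\phi_b\ne0$. Move $\beta_j$ through $\mathbb C$ to a point near $\lambda$, and join $j$ to $b$ with a small weight $t$. The squared difference of the two eigenvalues near $\lambda$ is holomorphic and equals

$$(\beta_j-\lambda)^2+4\phi_b^2t^2+\text{terms of order at least three}.$$

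For small $t\neq0$, it has a simple zero in $\beta_j$ near $\lambda+2\mathrm i\phi_bt$. Encircling this zero exchanges the two eigenvalues and fixes the others. These transpositions generate the symmetric group, which proves the claim.

For sets $\mathcal J,\mathcal R$ of equal size, let $\psi_{\mathcal{JR}}=\det\big(\sum_{r\in\mathcal R}\Pi_r\big)_{\mathcal{JJ}}$, where the $\Pi_r$ are the spectral projectors. This function is holomorphic on $\tilde\Omega$ and equals $(\det U_{\mathcal{JR}})^2$ at real points. The rows of $U$ are independent, so it is nonzero for some ordering at any real point.

By connectedness, the product of all $\psi_{\mathcal{JR}}$ is not identically zero. It does not depend on the ordering, so it is a nonzero holomorphic function on $\Omega$. Its real zeros have measure zero. ∎

**Lemma 2.** *Let $S$ be regular and $2N\le L|\mathcal J|$. For almost all filters, $g\mapsto g(S)_{\mathcal{OJ}}$ is an isomorphism from $\mathcal G_{\mathcal J}(S)$ onto $\mathcal N_{\mathcal J}$.*

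**Proof.** Put $v_r=(u_r)_{\mathcal J}$. The map lands in $\mathcal N_{\mathcal J}$ because $g(S)$ commutes with each $C^{(k)}$. It is injective because every $v_r\ne0$. Neither statement uses the bound on $N$. By (F1), it suffices to find one choice of filters with $\dim\mathcal N_{\mathcal J}\le\dim\mathcal G_{\mathcal J}$.

Partition $\{1,\dots,N\}$ into groups $\mathcal P_0,\dots,\mathcal P_{L-1}$, indexed cyclically. Give the even-numbered groups at most $\lfloor|\mathcal J|/2\rfloor$ elements and the odd-numbered groups at most $\lceil|\mathcal J|/2\rceil$. The total capacity is $\lfloor L|\mathcal J|/2\rfloor\ge N$. By regularity, the $v_r$ in any two consecutive groups are independent. Define

$$M_a=\sum_{r\in\mathcal P_a}(1-\epsilon r)\,u_ru_r^\top+\epsilon\sum_{r\in\mathcal P_{a-1}}r\,u_ru_r^\top, \tag{6}$$

and take $C^{(k)}=M_k$ for $k=1,\dots,K$, as (F3) permits. The $M_a$ sum to $\mathrm{Id}$, so the condition in (3) holds for $M_0$ as well.

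Pad $Z$ with zero hidden rows to get $\tilde Z$, and put $z_r=\tilde Z^\top u_r$. Then $Z\in\mathcal N_{\mathcal J}$ means that, for every $a$,

$$\sum_{r\in\mathcal P_a}(1-\epsilon r)\,v_r\wedge z_r+\epsilon\sum_{r\in\mathcal P_{a-1}}r\,v_r\wedge z_r=0. \tag{7}$$

Along some sequence $\epsilon\to0$, the spaces $\mathcal N_{\mathcal J}$ have constant dimension and converge to a space $\mathcal N^0$. Let $V_a=\operatorname{span}\{v_r:r\in\mathcal P_a\}$, and let $\pi_a$ be the orthogonal projector onto $V_a^\perp$. Take the limit of (7), and also its limit after multiplying by $\pi_a$ on both sides and dividing by $\epsilon$. For $Z\in\mathcal N^0$ this gives

$$\sum_{r\in\mathcal P_a}v_r\wedge z_r=0,\qquad\sum_{r\in\mathcal P_{a-1}}r\,\pi_av_r\wedge\pi_az_r=0. \tag{8}$$

By (F2), within each group $z_r=\sum_s\sigma_{rs}v_s$ with $\sigma$ symmetric. The second equation becomes

$$\sum_{r<s\text{ in }\mathcal P_{a-1}}(r-s)\,\sigma_{rs}\,\pi_av_r\wedge\pi_av_s=0.$$

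These $\pi_av_r$ are independent, so $\sigma$ is diagonal. Thus $z_r=g_rv_r$ for all $r$, that is, $\tilde Z=g(S)_{\cdot\mathcal J}$. The hidden rows of $\tilde Z$ vanish, so $g\in\mathcal G_{\mathcal J}$. Hence $\dim\mathcal N^0\le\dim\mathcal G_{\mathcal J}$. ∎

**Lemma 3.** *Let $\mathcal J\subset\mathcal O$ have size $n$. For almost every extension with $H\ge1$:*

*(a) $\dim\mathcal G_{\mathcal J}(S)\le\max\{2,\ O-H(n-1)\}$;*

*(b) if $H=H_0+1$, $\mathcal J\ne\mathcal I$, and every node of $\mathcal I$ has a neighbor in $\mathcal I$, then $\dim\mathcal G_{\mathcal J}(S)=1$.*

**Proof.** (a) For one hidden node $j$, the equations are $\sum_rg_r(u_r)_j(u_r)_{\mathcal J}=0$. They have rank $n$ when $S$ is regular, so the dimension is $O+1-n$.

For the inductive step, let $S'$ be a regular extension with $H-1$ hidden nodes that satisfies the bound. Let $(\lambda_r,u_r)$ be its eigenpairs, and choose a set $\mathcal R$ of $n+1$ indices. By regularity, there is a relation

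$$\sum_{r\in\mathcal R}c^{\mathcal J}_r(u_r)_{\mathcal J}=0,$$

unique up to scale and with no zero coefficient. Define $c^{\mathcal I}$ likewise, and set $\theta_r=c_r^{\mathcal J}/c_r^{\mathcal I}$. The vector $c=\sum_{r\in\mathcal R}c^{\mathcal I}_ru_r$ vanishes on $\mathcal I$, so

$$S(t)=\begin{pmatrix}S'&tc\\ tc^\top&\beta\end{pmatrix} \tag{9}$$

is an extension. Choose $\beta$ outside the spectrum of $S'$, with $(\lambda_r-\beta)\theta_r$ nonconstant on $\mathcal R$. This excludes finitely many values.

In the equations $g(S(t))_{\mathcal{HJ}}=0$, divide the last row by $t$ and let $t\to0$. The limiting system says that $g(S')$ vanishes between the old hidden nodes and $\mathcal J$, and that

$$\sum_{r\in\mathcal R}\frac{g_r-g(\beta)}{\lambda_r-\beta}\,c^{\mathcal I}_r(u_r)_{\mathcal J}=0.$$

By uniqueness of the relation, the last equation means that $g_r=g(\beta)+\alpha(\lambda_r-\beta)\theta_r$ on $\mathcal R$ for some $\alpha$. Our choice of $\beta$ makes $g(\beta)$ a function of the $g_r$. The limiting kernel is therefore isomorphic to

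$$\big\{g\in\mathcal G_{\mathcal J}(S'):\ g|_{\mathcal R}\in\operatorname{span}\{1,(\lambda-\beta)\theta\}\big\}. \tag{10}$$

Let $d=\dim\mathcal G_{\mathcal J}(S')$. Choose $\mathcal R$ so that restriction to $\mathcal R$ has rank $\min\{d,n+1\}$ on this space. Then (10) has dimension at most $\max\{2,d-(n-1)\}$, and (F1) completes the induction.

(b) Take a regular $S'$ with $H_0$ hidden nodes and $\dim\mathcal G_{\mathcal J}(S')\le2$. It suffices to make (10) one-dimensional. Suppose no choice does so. Then $\mathcal G_{\mathcal J}(S')=\operatorname{span}\{1,g\}$, where $g$ is nonconstant and lies in (10) for every $\mathcal R$ and every allowed $\beta$.

Fix an $n$-set $\mathcal Q$ on which $g$ is nonconstant, and take $\mathcal R=\mathcal Q\cup\{r\}$. Using two values of $\beta$ gives $\operatorname{span}\{\theta,\lambda\theta\}=\operatorname{span}\{1,g\}$ on $\mathcal R$. Hence $1=p(\lambda)\theta$ and $g=q(\lambda)\theta$ for affine polynomials $p,q$. The nonconstant Möbius function $q/p$ is determined by its values on $\mathcal Q$. Thus $p$ is independent of $r$, up to scale.

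We now have $c^{\mathcal I}\propto p(\lambda)c^{\mathcal J}$ for each such $\mathcal R$. As $r$ varies, the vectors $\sum_{s\in\mathcal R}c^{\mathcal J}_su_s$ form a basis of the vectors vanishing on $\mathcal J$. So $p(S')$ maps vectors vanishing on $\mathcal J$ to vectors vanishing on $\mathcal I$.

Take $i\in\mathcal I\setminus\mathcal J$. Column $i$ of $p(S')$ vanishes on $\mathcal I$. Its entry at an interior neighbor of $i$ forces $p$ to be constant, and its entry at $i$ then forces $p=0$. This contradicts $p(\lambda)\theta=1$. ∎

**Sufficiency.** Controllability gives $S_{\mathcal{BI}}\ne0$, so $\dim\mathcal T=2$. By (F1), one example with $\dim\mathcal N_{\mathcal I}\le2$ is enough.

*Step 1: $\nu=1$ and $H=H_0$.* Condition 2) gives $H_0\le\lceil L/2\rceil$. Hence $2N\le Ln$, except when

$$L\text{ is odd},\qquad n=2m+1,\qquad O=Lm,\qquad H_0=(L+1)/2. \tag{11}$$

Outside this case, Lemmas 1, 2, and 3(a) give the example.

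*Step 2: the case (11).* Take a regular $S'$ with $(L-1)/2$ hidden nodes and, by Lemma 3(a), $\dim\mathcal G_{\mathcal I}(S')\le\max\{2,m\}$. Choose a set $\mathcal R'$ of $m+2$ indices such that restriction to $\mathcal R'$ is injective on this space.

The matrix $S'$ has $(Ln-1)/2$ eigenvectors. Group them as in Lemma 2 with $\mathcal J=\mathcal I$, so that $|\mathcal P_0|=|\mathcal P_{L-1}|=m$ and $\mathcal P_0\cap\mathcal R'=\emptyset$. Form (9) with $\mathcal R=\mathcal P_0\cup\mathcal R'$. Put

$$w=(\beta\,\mathrm{Id}-S')^{-1}c,\qquad v=w_{\mathcal I}=\sum_{r\in\mathcal R}\frac{c^{\mathcal I}_rv_r}{\beta-\lambda_r}.$$

Take $\beta$ near $\lambda_r$ for some $r\in\mathcal R'\setminus\mathcal P_{L-1}$. Regularity then ensures $v\notin V_0+V_{L-1}$.

As $t\to0$, the eigenvectors of $S(t)$ tend to $(u_r,0)$, except for one eigenvector $u_*=(tw,1)+o(t)$. Define (6) with the perturbed eigenvectors and $\epsilon=t^2$, and add $u_*u_*^\top$ to $M_0$. The $M_a$ again sum to $\mathrm{Id}$. Repeat the limit in Lemma 2, using the projectors of the perturbed groups. All equations in (8) persist, except that the second one for $a=0$ becomes

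$$\sum_{r\in\mathcal P_{L-1}}r\,\pi_0v_r\wedge\pi_0z_r+\pi_0v\wedge\pi_0z=0,\qquad z=Z^\top w_{\mathcal O}.$$

By (F2), the column space of the sum lies in $\pi_0V_{L-1}$. If the last term were nonzero, its column space would contain $\pi_0v\notin\pi_0V_{L-1}$. So both parts vanish.

As before, $Z=g(S')_{\mathcal{OI}}$ with $g\in\mathcal G_{\mathcal I}(S')$. In addition, for some $\gamma$,

$$z-\gamma v=\sum_{r\in\mathcal R}\frac{g_r-\gamma}{\beta-\lambda_r}\,c^{\mathcal I}_rv_r\in V_0.$$

The relation on $\mathcal R$ is unique, so $(g_r-\gamma)/(\beta-\lambda_r)$ is constant on $\mathcal R'$. Thus $g$ agrees with an affine function on $\mathcal R'$, and by injectivity it is affine. Hence $\dim\mathcal N^0\le2$.

*Step 3: general $\nu$ and $H$.* By controllability, some vector $x$ supported on $\mathcal B$ has a nonzero projection on every eigenspace of $S_{\mathcal O}$. Subtracting $xx^\top$ lowers every multiplicity by one and creates only new, simple eigenvalues, by strict interlacing on the cyclic subspace of $x$. Repeating this, we obtain $X$ with $\nu-1$ columns supported on $\mathcal B$ such that $S'_{\mathcal O}=S_{\mathcal O}-XX^\top$ is controllable with simple spectrum.

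Let $S'$ be the example for $S'_{\mathcal O}$, and pad $X$ with zeros. The matrix

$$\begin{pmatrix}S'+XX^\top&tX\\ tX^\top&t^2\,\mathrm{Id}\end{pmatrix}$$

is an extension of $S_{\mathcal O}$. As $t\to\infty$, the leading block of its resolvent at a real $\xi$ outside the spectrum of $S'$ satisfies

$$\Big(S'+XX^\top-\xi\,\mathrm{Id}-\tfrac{t^2}{t^2-\xi}XX^\top\Big)^{-1}\longrightarrow(S'-\xi\,\mathrm{Id})^{-1}.$$

Every polynomial in $S'$ is a finite linear combination of such resolvents. By (F3), the observed covariances of the example are limits of observed covariances of these extensions, up to multiples of $\mathrm{Id}$. By (F1), we obtain an example with $H_0+\nu-1$ hidden nodes. Adding isolated hidden nodes gives an example for every larger $H$.

**Necessity.** Suppose that $S_{\mathcal O}\phi=\lambda\phi$ for a unit vector with $\phi_{\mathcal B}=0$. Padded with zeros, $\phi$ is an eigenvector of $S$. If $\lambda+\delta$ is not an eigenvalue of $S$, then $S$ is a polynomial in $S+\delta\phi\phi^\top$. Hence $S_{\mathcal O}+\delta\phi\phi^\top$ explains the data.

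If $S_{\mathcal{BI}}\ne0$, the only elements of $\mathcal T$ with zero boundary rows are multiples of $\mathrm{Id}_{\cdot\mathcal I}$, so $\phi\phi_{\mathcal I}^\top\notin\mathcal T$. If $S_{\mathcal{BI}}=0$, there are $n>2$ orthonormal choices of $\phi$, and the resulting independent matrices cannot all lie in $\mathcal T$. So condition 1) is necessary.

Now let $S_{\mathcal O}$ be controllable and the covariances positive definite, as they are generically. Suppose $\dim\mathcal N_{\mathcal I}>2$, and take a symmetric $T'$ with $T'_{\cdot\mathcal I}\in\mathcal N_{\mathcal I}\setminus\mathcal T$. For small $\delta\ne0$, the matrix $S_{\mathcal O}+\delta T'$ is controllable and explains the data by Theorem 1. The interior is then not identifiable.

If condition 2) fails, counting the equations in (3) gives

$$\dim\mathcal N_{\mathcal I}\ge nO-L\binom n2=\frac n2\big(2O-L(n-1)\big)\ge\frac n2>2.$$

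If $\nu=1$ and $1\le H<H_0$, Lemma 1 and the injection in Lemma 2 give $\dim\mathcal N_{\mathcal I}\ge N-nH=O-H(n-1)>2$. ∎

## Appendix C: Proof of Corollary 1

The necessity of condition 2) was proved for every hidden network. For sufficiency, we need one example on the prescribed edges.

Call $(\lambda,w)$ a *mode* if $(S_{\mathcal O}w)_{\mathcal I}=\lambda w_{\mathcal I}$. The matrix $S'_{\mathcal O}$ of Step 3 has the same modes as $S_{\mathcal O}$, and the observed parts of the eigenvectors of any extension are modes. Steps 1 and 2 therefore give $\ell=O+H_0$ modes and coefficients $d_{kr}$ such that the matrices

$$C^{(k)}_{\mathcal O}=\sum_{r=1}^{\ell}d_{kr}w_rw_r^\top \tag{12}$$

have $\dim\mathcal N_{\mathcal I}=2$.

By controllability, $(S_{\mathcal O}-\lambda\,\mathrm{Id})_{\mathcal I\cdot}$ has full row rank for every $\lambda$, so its kernel varies continuously. The modes $w=(\lambda\,\mathrm{Id}-S_{\mathcal O})^{-1}c$, with $c$ supported on $\mathcal B$, are thus dense among all modes. By (F1), we may take the modes in (12) of this form, with distinct $\lambda_r>\lambda_{\max}(S_{\mathcal O})$ and with $c_r$ positive on $\mathcal B$.

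Each $w_r$ is then entrywise positive. Put $y_{rb}=(c_r)_b/(w_r)_b$ for $b\in\mathcal O$. By the Perron–Frobenius theorem, $\lambda_r$ is a simple eigenvalue of $S_{\mathcal O}+\operatorname{diag}(y_r)$ with eigenvector $w_r$.

Eliminating a path attached at $b$ from the eigenvalue equation at $x$ adds a term $m_b(x)$ to the diagonal entry at $b$. By the correspondence between finite measures and Jacobi matrices [11], every sum of $\ell$ simple real poles with positive residues arises from a path with $\ell$ hidden nodes. Take

$$m_b(x)=\sum_{s=1}^{\ell}\frac{\epsilon}{x-\lambda_s+\epsilon p_s}.$$

The value $m_b(\lambda_r)$ extends smoothly to $\epsilon=0$, where it equals $1/p_r$. For small $\epsilon>0$, the implicit function theorem gives parameters $p_s$ with $m_b(\lambda_r)=y_{rb}$ for all $r$.

Use these paths, set all other hidden edge weights to zero, and give unused hidden nodes diagonal entries different from the $\lambda_r$. Each $\lambda_r$ is then a simple eigenvalue of $S$, with an eigenvector whose observed part is $w_r$. So the matrices (12) are observed blocks of polynomials in $S$. Facts (F3) and (F1) finish the proof. ∎

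## Appendix D: Proof of Theorem 3

Both parts bound the kernels of linear systems in the covariances. By (F1) and Step 3 of Appendix B, we may assume that $\nu=1$ and that $H$ takes its smallest allowed value. In both parts $2H_0\le L+1$.

(a) Here $H=H_0+1$, so $2N\le Ln$. Lemmas 1–3 give $\mathcal N_{\mathcal I}=\mathcal T$, and $\mathcal N_{\mathcal J}=\operatorname{span}\{\mathrm{Id}_{\cdot\mathcal J}\}$ for every other $n$-set $\mathcal J$.

Suppose $\mathcal B'\ne\mathcal B$. Every node of $\mathcal O\setminus\mathcal B'$ lies in some $n$-set $\mathcal J\subseteq\mathcal O\setminus\mathcal B'$ with $\mathcal J\ne\mathcal I$. By (1), $T_{\cdot\mathcal J}\in\mathcal N_{\mathcal J}$, so $T$ has no edge at that node. This contradicts the hypothesis.

(b) The claimed solutions form a two-dimensional space. By (F1), it suffices to show that there are no others when every $\Delta^{(k)}=0$. Take $S$ regular with $\dim\mathcal G_{\mathcal I}(S)=2$. Put $\mathcal J=\mathcal I\setminus\mathcal E$ and $j=|\mathcal J|$. The hypotheses give $j\ge2e$ and $2N\le Lj$.

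We first show that almost all filters have the following property:

$(\ast)$ If $x^{(1)},\dots,x^{(K)}\in\mathbb R^N$ agree outside $\mathcal E$ and $(C^{(k)}x^{(k)})_{\mathcal J}=0$ for all $k$, then they all vanish.

Since $e+K(j-e)\ge Lj/2\ge N$, there are $j$-sets $\mathcal Q_1,\dots,\mathcal Q_K$ that cover $\{1,\dots,N\}$ and share an $e$-set $\mathcal Q$. Take $C^{(k)}=\sum_{r\in\mathcal Q_k}u_ru_r^\top$. By regularity, $x^{(k)}$ is orthogonal to $u_r$ for every $r\in\mathcal Q_k$. The differences $x^{(k)}-x^{(k')}$ vanish because $U_{\mathcal{EQ}}$ is nonsingular. The common vector is then orthogonal to every $u_r$. This example and (F1) prove $(\ast)$.

The matrices $T^{(k)}$ share their columns in $\mathcal J$. Pad them with zeros to size $N\times N$. By Lemma 2, there is a $g$ such that $D^{(k)}=T^{(k)}-g(S)$ has zero rows and columns in $\mathcal J$. For each $i\in\mathcal I$,

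$$0=[C^{(k)},D^{(k)}]_{\mathcal Ji}=(C^{(k)}D^{(k)}_{\cdot i})_{\mathcal J}.$$

Property $(\ast)$ gives $D^{(k)}_{\cdot\mathcal I}=0$. Hence $g\in\mathcal G_{\mathcal I}(S)$, so $g$ is affine. ∎

## Appendix E: Proof of Corollary 2

Let $\eta^2=\sum_k\|\hat C^{(k)}_{\mathcal O}-C^{(k)}_{\mathcal O}\|_2^2$, so that $\|\hat\Phi-\Phi\|\le2\eta$. By the optimality of $\hat Z$ in (4),

$$\|\Phi(\hat Z)\|_F\le\|\hat\Phi(Z^*)\|_F+2\eta\le4\eta.$$

The kernel of $\Phi$ is spanned by $Z^*$, so the component of $\hat Z$ orthogonal to $Z^*$ has norm at most $4\eta/\sigma$. Hence $\min_\pm\|\hat Z\pm Z^*\|_F\le4\sqrt2\,\eta/\sigma$.

For $R\ge O+s$, a Gaussian sample covariance satisfies $\|\hat C-C\|_2\le c'\|C\|_2\sqrt{(O+s)/R}$ with probability at least $1-2e^{-s}$, where $c'$ is absolute [13, Sec. 4.7]. A union bound over $k$ completes the proof. ∎

## References

[1] S. Segarra, A. G. Marques, G. Mateos, and A. Ribeiro, "Network topology inference from spectral templates," *IEEE Trans. Signal Inf. Process. Netw.*, 2017.

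[2] M. Navarro, S. Rey, A. Buciulea, A. G. Marques, and S. Segarra, "Joint network topology inference in the presence of hidden nodes," arXiv:2306.17364.

[3] A. Buciulea, S. Rey, and A. G. Marques, "Learning graphs from smooth and graph-stationary signals with hidden variables," arXiv:2111.05588.

[4] M. Navarro, Y. Wang, A. G. Marques, C. Uhler, and S. Segarra, "Joint inference of multiple graphs from matrix polynomials," *J. Mach. Learn. Res.*, 2022.

[5] C. Peng, H. Tang, Z. Wang, and X. Shen, "Network topology inference from smooth signals under partial observability," arXiv:2410.05707.

[6] V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, "Latent variable graphical model selection via convex optimization," *Ann. Statist.*, 2012.

[7] V. Matta, A. Santos, and A. H. Sayed, "Graph learning under partial observability," *Proc. IEEE*, 2020.

[8] A. L. Garcez Vicente and S. Salehkaleybar, "Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables," arXiv:2610.31310.

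[9] I. Degani, J. Schiff, and D. Tannor, "Commuting extensions and cubature formulae," arXiv:math/0408076.

[10] P. Koiran, "On the uniqueness and computation of commuting extensions," arXiv:2401.01302.

[11] N. I. Akhiezer, *The Classical Moment Problem and Some Related Questions in Analysis*. Oliver & Boyd, 1965.

[12] T. Emmrich, "Chebotarëv's nonvanishing minors for eigenvectors of random matrices and graphs," arXiv:2304.12075.

[13] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
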